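\documentclass[12pt]{article}
\usepackage[authoryear,round]{natbib}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem,algorithm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\K}{\mathcal{K}}
\newcommand{\U}{\mathcal{U}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\Id}{\mathrm{Id}}
\newcommand{\ind}[1]{\mathbf{1}\{#1\}}
\newcommand{\norm}[1]{\lVert#1\rVert}
\newcommand{\ip}[2]{\langle#1,#2\rangle}
\DeclareMathOperator{\Var}{Var}
\allowdisplaybreaks

\title{Sharp Efficiency Bounds for Principally Stratified Treatment Effects in Crossover Studies at and below the Root-$n$ Rate}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
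Consider a crossover study whose target is a treatment effect within a stratum of a post-treatment biomarker. Luedtke and Wu gave an asymptotically normal estimator of this effect, efficient for a discrete biomarker, under a product-rate condition on the nuisance estimates. When the nuisance functions are too rough for root-$n$ estimation, existing theory determines the best precision for such parameters only up to a constant factor. In this work, we determine that factor over H\"older models. We find the exact asymptotic length of the shortest equal-tailed confidence interval, locally at every distribution in the model and among all estimators. One formula covers the regular regime, the regime of slower rates, and the boundary between them, where the usual rate is attainable but the semiparametric bound is not. It applies to discrete biomarkers and to shrinking windows of continuous ones. Its constant is the value of a variational problem for H\"older functions. We then construct an asymptotically normal estimator that attains the bound. Attainment requires an inequality between smoothness indices, which holds at arbitrarily low smoothness when the indices are equal.
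\end{abstract}

\section{Introduction}\label{sec:intro}
Imagine a study of a binary endpoint in which the treatment induces a biomarker, such as an immune response to a vaccine. It is natural to ask how well the treatment works among the subjects whose biomarker would take a given value were they treated. These subjects form a principal stratum \citep{FR02}. Membership in the stratum is hidden for the untreated. \citet{F06} proposed to reveal it by treating, at the close of the study, those who are still free of the endpoint.

\citet{LW17} expressed the stratified relative risk in this design through three covariate-adjusted means. Their main result, Theorem~3, shows that a targeted estimator of these means is asymptotically normal and efficient when the biomarker is discrete. Their Theorem~5 gives a normal limit for a kernel-smoothed parameter when it is continuous. Both results need a product of errors in the treatment mechanism and the outcome regressions to be negligible. If these functions of $d$ covariates are H\"older of order $\alpha$ and are estimated at their minimax rates, the product bound requires $\alpha>d/2$ in the discrete case.

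Higher-order influence functions go further. Let $\alpha$ and $\beta$ be the smoothness of the treatment mechanism and of the regressions, and let $\sigma=\alpha+\beta$. An adjusted mean can be estimated efficiently when $\sigma>d/2$ \citep{LMNR17}. When $\sigma<d/2$, no estimator converges faster than $n^{-2\sigma/(2\sigma+d)}$ \citep{R09}, and this rate is attained under smoothness conditions on the covariate density \citep{R08,R17}. Normal limits at slower rates appear in \citet{R16} and \citet{MBKW24}. Corresponding rates for conditional effects are given by \citet{KBRW24}, \citet{HL26} and \citet{LN26}. Once $\sigma\le d/2$, the optimality results for adjusted means leave a constant factor unspecified. Efficiency is a statement about precisely this factor, and to our knowledge no estimator has been shown to be efficient there.

In this work, we extend the efficiency theorem to that range. Following \citet{H68}, we measure precision by the smallest $H$ such that an estimator overshoots by more than $H$ with probability at most $p$, and undershoots by more than $H$ with probability at most $p$. We show that the best possible $H$ is asymptotic to
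\[
\min_{t>0}\Big\{\K t^{\sigma}+z\Big(\frac{V}{nh}+\frac{\K}{n^2ht^d}\Big)^{1/2}\Big\}.
\]
Here $z$ is the upper $p$-quantile of the standard normal law, $h$ is one for a discrete biomarker and the bandwidth for a continuous one, $V/h$ is the variance of the efficient influence function, and $\K$ is a new constant. We give an asymptotically normal estimator that attains this value. When $h=1$ and $\sigma>d/2$, the formula reduces to the semiparametric bound. When $h=1$ and $\sigma<d/2$, it gives the sharp constant in front of the rate of \citet{R09}.

Sharp constants are known in some related problems. For quadratic functionals in Gaussian white noise, \citet{DN90} found the best quadratic estimator, \citet{E91} the exact detection boundary, and \citet{K06} the exact adaptive risk. These results concern classes defined by sequence norms, for which the problem is diagonal. For linear functionals over convex classes, \citet{D94a} related optimal procedures to hardest one-dimensional subproblems, and \citet{AK18} obtained exactly optimal one-sided intervals. \citet{AK21} applied this theory to treatment effects conditionally on treatments and covariates, so that smoothness of the treatment mechanism plays no part. We borrow the subproblem argument, along with the rescaling argument of \citet{DL92}. Our problem becomes linear only in the cross-covariance of a prior on two nuisance functions, and H\"older balls are not diagonal in a basis. The main step is to show that the prior dual to the best bias correction can be made to tile the covariate space, at arbitrarily small cost in its H\"older constants.

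\medskip\noindent\textbf{Organization of Manuscript.} Section~\ref{sec:prelim} sets out the parameters and the model. Section~\ref{sec:bound} gives the efficiency bound, and Section~\ref{sec:est} an estimator that attains it. Section~\ref{sec:disc} describes what remains open. Appendices~\ref{app:bound} and~\ref{app:est} contain the proofs.

\section{Notation and Identifiability}\label{sec:prelim}
We observe $n$ independent copies of $O=(W,A,S,Y,S^c)\sim P$. Here $W\in[0,1]^d$ is a covariate, $A$ a binary treatment, $Y$ a binary endpoint, $S$ the biomarker of a treated subject, and $S^c$ the post-crossover biomarker of an untreated subject with $Y=0$. The stratum of interest is a set $\mathcal S$ of biomarker values. For a discrete biomarker we take $\mathcal S=\{s^\star\}$ and $h=1$. For a continuous one we take an interval of length $h=h_n\le1$ centered at $s^\star$, which amounts to smoothing with the uniform kernel. Let $(a_1,a_2,a_3)=(1,1,0)$ and
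\[
F_1=\frac{\ind{S\in\mathcal S}}{h},\qquad F_2=\frac{\ind{Y=1,S\in\mathcal S}}{h},\qquad F_3=\frac{\ind{Y=0,S^c\in\mathcal S}}{h}.
\]
Write $f$ for the density of $W$, and define
\begin{gather*}
\pi(w)=P(A=1\mid w),\qquad \pi_k(w)=P(A=a_k\mid w),\qquad \varsigma_k=2a_k-1,\\
q_k(w)=\E[F_k\mid A=a_k,w],\qquad \psi_k=\Psi_k(P)=\int fq_k.
\end{gather*}

Let $S_1,Y_0,Y_1$ be the counterfactual biomarker and endpoints. Assume consistency and ignorability given $W$. Assume also that, given $W$ and $Y_0=0$, the crossover biomarker has the law of $S_1$. By Theorem~1 of \citet{LW17},
\[
\frac{\E[Y_1\mid S_1\in\mathcal S]}{\E[Y_0\mid S_1\in\mathcal S]}=\frac{\psi_2}{\psi_1-\psi_3}.
\]
From here on we work only with the observed data.

For a noninteger $s>0$, the H\"older seminorm of $u$ is
\[
[u]_s=\max_{|j|=\lfloor s\rfloor}\ \sup_{w\ne w'}\frac{|\partial^ju(w)-\partial^ju(w')|}{|w-w'|^{s-\lfloor s\rfloor}}.
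\]
Fix positive nonintegers $\alpha,\beta,\gamma$ with $\gamma\le\alpha$, radii $L_0,\dots,L_3>0$, and $\delta\in(0,1/4)$. The model $\M_n$ consists of all $P$ with the following two properties.
\begin{enumerate}[label=(C\arabic*),series=conds]
\item\label{c:pos} $\delta\le f\le1/\delta$, $\delta\le\pi\le1-\delta$, and $q_1\le1/\delta$. Each of $q_2$, $q_3$, $q_1-q_2$, $q_1-q_3$ and $1-hq_1$ is at least $\delta$.
\item\label{c:hol} $[\pi]_\alpha\le L_0$, $[q_k]_\beta\le L_k$ for $k=1,2,3$, and $[f]_\gamma\le1/\delta$.
\end{enumerate}
The bandwidth is deterministic and satisfies $\liminf\log(nh)/\log n>0$. We write $\sigma=\alpha+\beta$.

The target is $\theta(P)=\Gamma(\psi_1,\psi_2,\psi_3)$. We assume that $\Gamma$ is twice continuously differentiable, with no vanishing partial derivative, near the compact set where $x_1\le1/\delta$ and $x_2,x_3,x_1-x_2,x_1-x_3\ge\delta$. The relative risk, its logarithm and the vaccine efficacy all qualify. Let $\lambda$ be the gradient of $\Gamma$ at $(\psi_1,\psi_2,\psi_3)$. Define
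\[
r_k(O)=\ind{A=a_k}\{F_k-q_k(W)\},\qquad D_k=\frac{r_k}{\pi_k}+q_k-\psi_k,\qquad D=\sum_k\lambda_kD_k.
\]
Then $D$ is the efficient influence function of $\theta$ \citep[Theorem~2]{LW17}. Put
\[
V(P)=h\Var_P D,\qquad \Xi(w)=h\,\E[rr^\top\mid w].
\]
The entry $\Xi_{jk}$ equals $\pi_k(q_{j\vee k}-hq_jq_k)$ if $a_j=a_k$, and is zero otherwise. By \ref{c:pos}, $V$ and the eigenvalues of $\Xi$ are bounded above and away from zero.

Throughout, $\ip{\cdot}{\cdot}$ is the Lebesgue inner product, and a kernel is identified with its integral operator. Constants in $\lesssim$ and $\asymp$ do not depend on $n$ or $P$. Estimators may be randomized. We fix $p\in(0,1/2)$ and let $z$ be the upper $p$-quantile of $N(0,1)$.

\section{Efficiency Bound}\label{sec:bound}
\subsection{Motivation}
This subsection is informal and is not used in the proofs. A first-order estimator of $\theta$ has bias close to
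\[
\sum_k\lambda_k\varsigma_k\int\frac{f}{\pi_k}(\pi-\hat\pi)(q_k-\hat q_k).
\]
Each term is locally an inner product $\ip{x}{y_k}$ of two H\"older functions. Pairs of subjects provide an unbiased estimate of $\ip{x}{T_ky_k}$ for any square-integrable kernel $T_k$. Subtracting that estimate leaves the bias $\ip{x}{(\Id-T_k)y_k}$ and adds a variance that is quadratic in the kernels.

If the kernels are shrunk to cubes of side $t$, the worst bias scales as $t^\sigma$ and the variance as $t^{-d}$. Hence $(\text{bias})^d(\text{variance})^\sigma$ measures the quality of the kernels whatever their scale. Minimizing this product should give the best estimator based on pairs. The content of the bound below is that no other use of the data does better.

\subsection{Presentation of bound}
Let $c\in(0,\infty)^3$ and let $\Omega$ be a positive definite $3\times3$ matrix. For a triple $T=(T_1,T_2,T_3)$ of square-integrable kernels on $[0,1]^d\times[0,1]^d$, define
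\[
b_c(T)=\sup_{[x]_\alpha\le1,\ [y_k]_\beta\le1}\ \sum_kc_k\ip{x}{(\Id-T_k)y_k},\qquad v_\Omega(T)=\iint T^\top\Omega T.
\]
Call $T$ \emph{admissible} if $b_c(T)<\infty$; this does not depend on $c$. Let
\begin{equation}\label{eq:kappa}
\kappa(c,\Omega)=\inf_{T\text{ admissible}}b_c(T)^{d/(\sigma+d)}\,v_\Omega(T)^{\sigma/(\sigma+d)}.
\end{equation}

\begin{lemma}\label{lem:kappa}
The function $\kappa$ is finite, positive and continuous. If $T$ is admissible and $x,y\in L^2$, then $\ip{x}{(\Id-T_k)y}=0$ whenever $x$ is a polynomial of degree below $\alpha$ or $y$ is a polynomial of degree below $\beta$.
\end{lemma}

The distribution $P$ enters through
\[
c_k(w)=L_0L_k|\lambda_k|\frac{f(w)}{\pi_k(w)},\qquad
\Omega_{jk}(w)=\lambda_j\lambda_k\frac{\pi(1-\pi)\Xi_{jk}}{\pi_j^2\pi_k^2}(w),\qquad
\K(P)=\int\kappa\{c(w),\Omega(w)\}\,dw.
\]
The pairs $(c(w),\Omega(w))$ stay in a compact subset of the domain of $\kappa$, so $\K\asymp1$. Our efficiency bound is
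\begin{equation}\label{eq:H}
H_n(P)=\min_{t>0}\{\K t^\sigma+zs_n(t)\},\qquad s_n(t)^2=\frac{V}{nh}+\frac{\K}{n^2ht^d}.
\end{equation}
The criterion is strictly convex in $\log t$, and its minimizer solves
\begin{equation}\label{eq:foc}
\frac{2\sigma}{d}\,t^\sigma=\frac{z}{n^2ht^ds_n(t)}.
\end{equation}
Let $\chi_n=hn^{1-2\sigma/d}$. Substituting $x=nt^d$ gives
\[
(nh)^{1/2}H_n=\min_{x>0}\{\K\chi_n^{1/2}x^{\sigma/d}+z(V+\K/x)^{1/2}\},
\]
and \eqref{eq:foc} shows that the minimizer satisfies $x^{1+\sigma/d}\lesssim\chi_n^{-1/2}$. There are thus three regimes.
\begin{itemize}
\item If $\chi_n\to0$, then $H_n\sim z\{V/(nh)\}^{1/2}$, the half-length of the efficient Wald interval.
\item If $\chi_n\asymp1$, then $H_n$ has the same order but a strictly larger constant.
\item If $\chi_n\to\infty$, then
\begin{equation}\label{eq:rough}
H_n\sim\Big(1+\frac{2\sigma}{d}\Big)\K^{\frac{\sigma+d}{2\sigma+d}}\Big(\frac{dz}{2\sigma nh^{1/2}}\Big)^{\frac{2\sigma}{2\sigma+d}}.
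\end{equation}
\end{itemize}
For a discrete biomarker these are the cases $\sigma>d/2$, $\sigma=d/2$ and $\sigma<d/2$.

The bound holds on each neighborhood $\U_n(P,\varepsilon)=\{P'\in\M_n:P'\ll P,\ |dP'/dP-1|\le\varepsilon\}$.

\begin{theorem}[Efficiency Bound]\label{thm:lower}
Let $P_n\in\M_n$, $\varepsilon>0$ and $a\in(0,1)$. Every sequence of estimators $\tilde\theta_n$ satisfies
\[
\liminf_{n\to\infty}\ \sup_{P\in\U_n(P_n,\varepsilon)}\ \max_{\pm}\ P\big[\pm\{\tilde\theta_n-\theta(P)\}>aH_n(P_n)\big]>p.
\]
\end{theorem}
The proofs of both results are in Appendix~\ref{app:bound}. Theorem~\ref{thm:lower} also constrains intervals of random length, through their midpoints. If such an interval misses on each side with probability at most $p+o(1)$ over the neighborhood, its half-length cannot be below $aH_n(P_n)$ with probability tending to one uniformly there.

\section{Estimation}\label{sec:est}
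\subsection{Algorithm and Theoretical Guarantees}
Let $\Delta=(d-2\sigma)_+/(d+2\sigma)$ and $\bar\gamma=\{\gamma+(\gamma\wedge\beta)\}/2$. To attain the bound we assume:
\begin{enumerate}[label=(C\arabic*),resume=conds]
\item\label{c:exp} $\gamma>\Delta(\sigma-\bar\gamma)$.
\end{enumerate}
The estimator has the form of a higher-order influence function estimator \citep{R08}. Its second-order term uses nearly optimal kernels from \eqref{eq:kappa} in place of a projection. Its third-order term is computed at a coarser resolution, an idea due to \citet{KP96} and \citet{R08}. Separate folds for separate nuisance functions are used as in \citet{NR18}, and the series for an inverse Gram matrix below is a split-sample version of the one in \citet{LMNR17}.

We first prepare the kernels. Fix an accuracy $\eta>0$, and a compact subset $\Theta$ of the domain of $\kappa$ that contains a fixed neighborhood of all possible $(c(w),\Omega(w))$. There is a finite list of pairs $(T,\varrho)$ such that, for each $(c,\Omega)\in\Theta$, some listed pair satisfies
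\begin{equation}\label{eq:list}
\frac{\varrho^\sigma b_c(T)}{\kappa(c,\Omega)},\ \frac{\varrho^{-d}v_\Omega(T)}{\kappa(c,\Omega)}\in(1-\eta,1+\eta).
\end{equation}
Indeed, at one point we can take a near-minimizer in \eqref{eq:kappa} and $\varrho^{\sigma+d}=v_\Omega(T)/b_c(T)$. Continuity and compactness then give the list.

We next describe the nuisance estimates. Divide $[0,1]^d$ into cubes of side $\tau$, called \emph{cells}, with $\tau^{-d}\asymp n^{1-\epsilon_0}$. On a cell $Q$, let $\phi$ list a basis of the polynomials of degree at most $\lceil\alpha\vee\beta\rceil$, orthonormal for the uniform law on $Q$. Fix $k$ and write $g=f\pi_k$, $\rho=1/\pi_k$ and $\omega=1/g$. For $u\in\{\rho,q_k,\omega\}$ put
\[
G=\tau^{-d}\int_Q\phi\phi^\top g,\qquad \mu=\tau^{-d}\int_Q\phi\,ug.
\]
For $u=\omega$ the vector $\mu$ is known. The remaining quantities are expectations of known functions of $O$. A fold of Poisson size with mean $n_0$ estimates them without bias by its sum divided by $n_0$. Given a preliminary value $\tilde g$ of $g$ at the center of $Q$, and estimates $\hat G_1,\dots,\hat G_M,\hat\mu$ from distinct folds, set
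\begin{equation}\label{eq:nuis}
\hat u=\phi^\top\sum_{i=0}^M\Big\{\prod_{l=1}^i(\Id-\hat G_l/\tilde g)\Big\}\hat\mu/\tilde g\quad\text{on }Q.
\end{equation}
The constants $\epsilon_0$ and $M$ are chosen in Appendix~\ref{app:est}. Algorithm~\ref{alg} gives the full procedure. If a step is undefined, which has vanishing probability, the output is arbitrary.

\begin{algorithm}[t]
\caption{Efficient estimation of $\theta(P)$}\label{alg}
\begin{enumerate}[leftmargin=*]
\item \textbf{Folds.} Form the required fixed number $m_0$ of auxiliary folds, with independent Poisson sizes of mean $n_0=n/\log n$. Form a main fold whose size $N$ is independently Poisson with mean $n_1=n-(m_0+1)n_0$.
\item \textbf{Tuning.} On the first auxiliary fold, compute histogram estimates of $f,\pi,q$, and plug them in to estimate $g,c,\Omega,V,\K$. Let $\ell$ minimize the estimated criterion \eqref{eq:H} over $t\le(\log n/n)^{1/d}$. Let $\hat B$ and $\hat s$ be the estimates of $\K\ell^\sigma$ and $s_n(\ell)$.
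\item \textbf{Kernels.} For each cell, select $(T,\varrho)$ satisfying \eqref{eq:list} at the estimated $(c,\Omega)$ of its center. Divide the cell into $\lceil\tau/(\varrho\ell)\rceil^d$ equal cubes, called \emph{blocks}. On a block with corner $w_0$ and side $t$, put $K_k(w,w')=t^{-d}T_k\{(w-w_0)/t,(w'-w_0)/t\}$. Put $K_k=0$ across blocks. Separately, divide each cell into equal cubes of side $\tau'\asymp(\tau\ell)^{1/2}$. Let $\Pi$ be the orthogonal projection onto functions that are polynomials of degree at most $\lceil\alpha\vee\beta\rceil$ on each of these cubes.
\item \textbf{Nuisance estimates.} For each $k$, compute $\hat\rho,\hat q_k,\hat\omega$ and a second copy $\hat\omega'$ by \eqref{eq:nuis}. Compute $\hat g=n_0^{-1}\sum_i\ind{A_i=a_k}\Pi(\cdot,W_i)$. Use fresh auxiliary folds for each. Put
\[
\hat e=1-\ind{A=a_k}\hat\rho,\qquad \hat r=\ind{A=a_k}(F_k-\hat q_k),\qquad \hat\upsilon=\hat\omega(1-\hat\omega'\hat g).
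\]
\item \textbf{Estimator.} With sums over the main fold, let
\[
\hat\psi_k=\frac1N\sum_i(\hat q_k+\hat\rho\hat r)(O_i)+\frac1{n_1^2}\sum_{i\ne j}\hat e(O_i)\{\hat\omega(W_i)K_k(W_i,W_j)+\hat\upsilon(W_i)\Pi(W_i,W_j)\}\hat r(O_j).
\]
Return $\hat\theta=\Gamma(\hat\psi_1,\hat\psi_2,\hat\psi_3)$ and the interval $\hat\theta\pm(\hat B+z\hat s)$.
\end{enumerate}
\end{algorithm}

\begin{theorem}[Attainment]\label{thm:upper}
Assume \ref{c:exp}, and let $\eta=\eta_n$ tend to zero slowly enough. There is a quantity $B_n$, depending only on $P$ and the first fold, with $|B_n|\le\hat B$, such that uniformly over $P\in\M_n$,
\[
\frac{\hat\theta-\theta(P)-B_n}{\hat s}\overset{d}{\longrightarrow}N(0,1),\qquad \frac{\hat B+z\hat s}{H_n(P)}\overset{P}{\longrightarrow}1.
\]
The normal limit also holds conditionally on the first fold. In particular, the interval misses $\theta(P)$ on each side with probability at most $p+o(1)$, uniformly over $\M_n$. If $\chi_n\to0$, then moreover
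\[
\hat\theta-\theta(P)=\frac1n\sum_{i=1}^nD(O_i)+o_P\{(nh)^{-1/2}\}.
\]
\end{theorem}
The last display is the expansion obtained by \citet{LW17}. For example, take $\alpha=\beta=\gamma$ and $h=n^{-1/5}$. It then holds when $\alpha>d/5$, whereas their product condition at the usual nuisance rates requires $\alpha>2d/5$. By Theorem~\ref{thm:lower}, no estimator has this expansion uniformly unless $\chi_n\to0$. When $\chi_n\to\infty$, \eqref{eq:foc} shows that the optimal interval is asymptotically
\[
\hat\theta\pm z\Big(1+\frac{d}{2\sigma}\Big)\hat s.
\]

To combine the two theorems, let $H_n^*(\U)$ be the infimum of those $H$ for which some estimator has $P[\pm\{\tilde\theta_n-\theta(P)\}>H]\le p$ for both signs and all $P\in\U$.

\begin{corollary}[Exact Minimax Precision]\label{cor:exact}
Under \ref{c:exp}, $H_n^*(\M_n)\sim\sup_{P\in\M_n}H_n(P)$. Moreover, for any $P_n\in\M_n$,
\[
\lim_{\varepsilon\downarrow0}\limsup_{n\to\infty}\Big|\frac{H_n^*\{\U_n(P_n,\varepsilon)\}}{H_n(P_n)}-1\Big|=0.
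\]
\end{corollary}

For truncated squared error we obtain the constant to within a factor $5/4$.

\begin{corollary}[Squared Error]\label{cor:mse}
Assume \ref{c:exp} and $\chi_n\to\infty$, and take $z=(2\sigma/d)^{1/2}$. Let $\mathcal L(x)=x^2\wedge M'$ for any fixed $M'\ge4$. For any $P_n\in\M_n$ and $\varepsilon>0$,
\begin{align*}
\limsup_n\sup_{P\in\M_n}\E_P\,\mathcal L\Big(\frac{\hat\theta-\theta(P)}{H_n(P)}\Big)&\le\frac{d}{d+2\sigma},\\
\liminf_n\inf_{\tilde\theta_n}\sup_{P\in\U_n(P_n,\varepsilon)}\E_P\,\mathcal L\Big(\frac{\tilde\theta_n-\theta(P)}{H_n(P_n)}\Big)&\ge\frac45\cdot\frac{d}{d+2\sigma}.
\end{align*}
\end{corollary}

\subsection{Conditions for Efficient Estimation}
\noindent\textbf{Condition \ref{c:pos}.} This is strong positivity, together with bounds that keep the relative risk and the conditional covariance matrices nondegenerate.

\smallskip\noindent\textbf{Condition \ref{c:hol}.} The estimator uses the indices and the radii $L_0,\dots,L_3$. Noninteger indices ensure that smooth functions contribute nothing to the seminorms at small distances. This is why the bound depends on the values of the nuisance functions and not on their derivatives.

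\smallskip\noindent\textbf{Condition \ref{c:exp}.} Theorem~\ref{thm:lower} does not use this condition. It holds for every $\gamma>0$ when $\sigma\ge d/2$. When $\gamma=\alpha$ it is equivalent to $\alpha>\Delta\beta$, so it holds for all $\beta\le\alpha$, however small. The high-level conditions of \citet{LW17} place no smoothness on $f$, and neither do \citet{LMNR17} for $\sigma>d/2$. Our results do require some.

\section{Discussion}\label{sec:disc}
We have given an efficiency bound, and an estimator attaining it, that remain meaningful when the nuisance functions are too rough for the usual rate. The number of outcomes $F_k$ plays no role in the proofs. With one binary outcome observed when $A=1$, a regression $q$ with $[q]_\beta\le L_1$, and $h=1$, they apply to a mean under missingness at random. Homogeneity of \eqref{eq:kappa} then gives
\[
\K=\kappa_0\int\Big(\frac{L_0L_1f}{\pi}\Big)^{d/(\sigma+d)}\Big\{\frac{(1-\pi)q(1-q)}{\pi^2}\Big\}^{\sigma/(\sigma+d)},
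\]
where $\kappa_0$ depends only on $\alpha$, $\beta$ and $d$.

Several questions remain. We have no closed form for $\kappa$. In this respect it resembles the optimal recovery constants for H\"older classes in \citet{D94b}. Our construction shows that the bound is attainable, but we have not studied its computation or its behavior in small samples. We do not determine the exact constant for squared error, or the best precision when \ref{c:exp} fails. For continuous biomarkers, we treat the smoothed parameter with the uniform kernel and a deterministic bandwidth only.

\appendix
\numberwithin{equation}{section}
\numberwithin{theorem}{section}
\section*{Appendix}

\section{Proofs for the Efficiency Bound}\label{app:bound}
We state two lemmas, deduce Theorem~\ref{thm:lower}, and then prove Lemma~\ref{lem:kappa} and the two lemmas.

Fix $(c,\Omega)$. A \emph{prior of side $R$} is a finitely supported law $\nu$ for functions $(x,y_1,y_2,y_3)$ on $[0,R]^d$ with $[x]_\alpha\le1$ and $[y_k]_\beta\le1$. Define
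\begin{gather*}
C_{\nu,k}(w,w')=c_k\E_\nu[x(w)y_k(w')],\\
\cT(\nu)=R^{-d}\sum_k\int C_{\nu,k}(w,w)\,dw,\qquad
\cI(\nu)=R^{-d}\iint C_\nu^\top\Omega^{-1}C_\nu.
\end{gather*}
A \emph{tiling} by $x$ is a function on $\R^d$ that, on each cube of the grid $R\mathbb Z^d$, is zero or a translate of plus or minus a possible value of $x$. Call $\nu$ \emph{tileable} if its functions are infinitely differentiable with support in the open cube, and if the $\alpha$-seminorms of all tilings by $x$ and the $\beta$-seminorms of all tilings by each $y_k$ are bounded by a constant less than one.

\begin{lemma}\label{lem:prior}
For each $\eta\in(0,1)$ there is a tileable prior $\nu$ with
\[
\cI(\nu)=(2\sigma/d)^2\kappa(c,\Omega),\qquad \cT(\nu)\ge(1-\eta)(1+2\sigma/d)\kappa(c,\Omega).
\]
\end{lemma}

The second lemma turns these priors into a least favorable family. Mixtures with independent signs on small cubes go back to \citet{BM95} and \citet{R09}, who bound their Hellinger distance up to a constant. We need the exact limit experiment.

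\begin{lemma}\label{lem:lan}
Let $P_n\in\M_n$, $\varepsilon>0$ and $a\in(0,1)$. Every subsequence has a further subsequence along which there are a constant $z'\in[0,z)$, numbers $\theta_n$, and laws $\Lambda_{n,\vartheta}$ on $\U_n(P_n,\varepsilon)$, $\vartheta\in[-1,1]$, with the following properties.
\begin{enumerate}[label=(\roman*)]
\item For $P\sim\Lambda_{n,\vartheta}$, $\{\theta(P)-\theta_n\}/H_n(P_n)\to a\vartheta$ in probability.
\item Let $\mathbb Q_{\vartheta}$ be the law of a sample from $P\sim\Lambda_{n,\vartheta}$ whose size is Poisson with mean $n_2=n+n^{2/3}$. There are statistics $Z_n$ such that, under $\mathbb Q_0$,
\[
\log\frac{d\mathbb Q_\vartheta}{d\mathbb Q_0}=\vartheta Z_n-\frac{\vartheta^2z'^2}{2}+o_P(1),\qquad Z_n\overset{d}{\longrightarrow}N(0,z'^2).
\]
\end{enumerate}
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Take a subsequence attaining the limit inferior, and apply Lemma~\ref{lem:lan} with some $a'\in(a,1)$. The Poisson sample has at least $n$ points with probability tending to one, and we compute $\tilde\theta_n$ from the first $n$. Test $\vartheta=-1$ against $\vartheta=1$ by rejecting when $\tilde\theta_n>\theta_n$. By (i), each error probability is at most the supremum in the theorem plus $o(1)$. By (ii), the experiments converge to the observation of one $N(\vartheta z',1)$ variable. The Neyman--Pearson lemma shows that the larger error probability is asymptotically at least $\Pr\{N(0,1)>z'\}>p$.
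\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:kappa}]
Projection onto polynomials of degree at most $\lceil\alpha\vee\beta\rceil$ is admissible by Taylor's theorem, so $\kappa<\infty$. The signs of the $y_k$ are free, so $b_c$ is nondecreasing in each $c_k$. Thus $b_c(T)$, $v_\Omega(T)$ and $\kappa$ are monotone and homogeneous in $c$ and in $\Omega$, which implies their continuity. Polynomials of degree below $\alpha$ have zero $\alpha$-seminorm and can be multiplied by any constant, and likewise for $\beta$. This gives the last assertion for smooth functions, and density extends it to $L^2$.

For positivity, let $T$ be admissible. Then $T_1$ reproduces constants, so $\norm{T_1}_2\ge1$. Put $J=\lceil(2\norm{T_1}_2)^{2/d}\rceil$. Let $u$ be a sum of rescaled copies of one smooth bump on the $J^d$ subcubes, with independent fair signs. For a small enough bump, $x=J^{-\alpha}u$ and $y_1=J^{-\beta}u$ have seminorms at most one. We have $\E\ip{x}{y_1}\asymp J^{-\sigma}$, and the kernel $\E[x(w)y_1(w')]$ has $L^2$ norm $J^{-d/2}\E\ip{x}{y_1}$. By Cauchy--Schwarz,
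\[
b_c(T)\ge\tfrac12c_1\E\ip{x}{y_1}\gtrsim\norm{T_1}_2^{-2\sigma/d}\gtrsim v_\Omega(T)^{-\sigma/d}.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:prior}]
Write $\kappa=\kappa(c,\Omega)$, $a=d/(4\sigma)$ and $\mathcal D(\nu)=\cT(\nu)-a\cI(\nu)$. Until the last step $R$ is an integer, and constants do not depend on it.

\emph{Step 1: a trace bound.} Let $m$ be a function with $|m|\le1$, supported on $N$ unit cubes of the grid. Let $\Pi_1$ project onto piecewise polynomials of degree at most $\lceil\alpha\vee\beta\rceil$ on the unit cubes. Then
\[
\int mxy=\int m(x-\Pi_1x)(y-\Pi_1y)+\ip{x}{(\Pi_1m+m\Pi_1-\Pi_1m\Pi_1)y}.
\]
The first term is $O(N)$ when $[x]_\alpha,[y]_\beta\le1$. The operator in the second has Hilbert--Schmidt norm $O(N^{1/2})$. Hence
\begin{equation}\label{eq:trace}
\Big|\E_\nu\int mxy_k\Big|\lesssim N+\{NR^d\cI(\nu)\}^{1/2}.
\end{equation}
In particular $\cT\lesssim1+\cI^{1/2}$. So $\mathcal D^*=\sup_\nu\mathcal D(\nu)$ is finite, and $\mathcal D(\nu)\ge0$ implies $\cI(\nu)\lesssim1$.

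\emph{Step 2: duality.} Put $\ip{C}{C'}_*=R^{-d}\iint C^\top\Omega^{-1}C'$. Priors form a convex set on which $\cT$ and $C_\nu$ are affine. By the parallelogram law, along a maximizing sequence $C_\nu$ converges to some $C^*$, and then $\cT(\nu)$ converges to $\cT^*=\mathcal D^*+a\norm{C^*}_*^2$. Mix this sequence with an arbitrary $\nu$, pass to the limit, and let the weight of $\nu$ tend to zero. This gives
\[
\cT(\nu)-2a\ip{C^*}{C_\nu}_*\le\cT^*-2a\norm{C^*}_*^2.
\]
Let $T(w,w')=2aR^d\Omega^{-1}C^*(Rw,Rw')$ on the unit cube. Taking point masses for $\nu$ and changing variables yields
\[
R^\sigma b_c(T)\le\cT^*-2a\norm{C^*}_*^2,\qquad (\sigma/d)R^{-d}v_\Omega(T)=a\norm{C^*}_*^2.
\]
Add these and apply the weighted arithmetic--geometric mean inequality. For every $R$,
\begin{equation}\label{eq:dual}
\mathcal D^*\ge R^\sigma b_c(T)+(\sigma/d)R^{-d}v_\Omega(T)\ge(1+\sigma/d)\kappa.
\end{equation}

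\emph{Step 3: removing low frequencies.} The functions in a prior may be large near the boundary, so they cannot be cut off directly. Let $\varphi$ be smooth and supported in the unit ball, with integral one and vanishing moments of orders $1,\dots,\lceil\alpha\vee\beta\rceil$. Put $\varphi_t=t^{-d}\varphi(\cdot/t)$ and
\[
\Phi=\frac1J\sum_{j=J+1}^{2J}\varphi_{2^j}.
\]
Let $[u]_s\le1$ with $s\in\{\alpha,\beta\}$. Write $\xi=s-\lfloor s\rfloor\in(0,1)$, and let $v$ be a derivative of $u$ of order $\lfloor s\rfloor$. On the inner cube, at distance at least $2^{2J}$ from the boundary, we have $|v-\varphi_t*v|\lesssim t^\xi$ and $|\nabla\varphi_t*v|\lesssim t^{\xi-1}$ for $t\le2^{2J}$. An increment of $v-\varphi_t*v$ over a distance $l$ is therefore at most
\[
l^\xi\big[1+C\min\{(t/l)^\xi,(l/t)^{1-\xi}\}\big].
\]
The minima have a bounded sum over dyadic $t$. Thus $[u-\Phi*u]_s\le1+C/J$ on the inner cube. By the vanishing moments, the derivatives of $u-\Phi*u$ of orders $0,\dots,\lfloor s\rfloor$ are bounded there by a constant $C_J$.

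In the same way, $|1-\widehat\varphi(t\omega)|\le1+C\min\{t|\omega|,(t|\omega|)^{-1}\}$ at each frequency $\omega$. So $u\mapsto u-\Phi*u$ has norm at most $1+C/J$ on $L^2(\R^d)$. Also $\norm{\Phi}_1\lesssim1$ and $\norm{\Phi}_2\lesssim2^{-Jd/2}$.

\emph{Step 4: cutting off.} Keep $J$ fixed and let $R\to\infty$. Take a smooth $\chi$ with values in $[0,1]$ that vanishes outside the cube and within $R^{1/2}$ of its boundary, and equals one farther than $2R^{1/2}$ inside. Choose it with all derivatives of positive order $O(R^{-1/2})$. Put $\mathcal Fu=\chi(u-\Phi*u)$, with $u$ extended by zero.

Since $[\chi]_\xi\to0$, Leibniz's rule gives $[\mathcal Fu]_s\le1+C/J+o(1)$ on $\R^d$, uniformly in $u$. The same bound holds for tilings. Indeed, two points lying in the supports of different tiles are at least $R^{1/2}$ apart, while the derivatives are $O(C_J)$. Any other increment is an increment of a single tile.

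Choose $\nu$ with $\mathcal D(\nu)$ close to $\mathcal D^*$, and let $\nu'$ be its image when $\mathcal F$ is applied to all four functions. The $L^2$ bound gives $\cI(\nu')\le(1+C/J)^4\cI(\nu)$. Writing $\Phi$ also for the convolution operator,
\[
\int xy-\int(\mathcal Fx)(\mathcal Fy)=\int(1-\chi^2)xy+\ip{x}{(\Phi^*\chi^2+\chi^2\Phi-\Phi^*\chi^2\Phi)y}.
\]
Apply \eqref{eq:trace} to the first term, with $N\lesssim R^{d-1/2}$. The operator in the second has Hilbert--Schmidt norm $O(R^{d/2}2^{-Jd/2})$. As $\cI(\nu)\lesssim1$,
\[
|\cT(\nu')-\cT(\nu)|\lesssim R^{-1/4}+2^{-Jd/2}.
\]
Divide all the functions by $1+2C/J$. Then convolve them with a narrow smooth probability density, which does not increase the seminorm of any tiling. Taking $J$ large, then $R$ large, and then the density narrow, we obtain from \eqref{eq:dual} a tileable $\nu''$ with $\mathcal D(\nu'')\ge(1-\eta)(1+\sigma/d)\kappa$.

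\emph{Step 5: rescaling.} Replace $(x,y)$ by $(\varrho^\alpha x(\cdot/\varrho),\varrho^\beta y(\cdot/\varrho))$. This preserves tileability and multiplies $(\cT,\cI)$ by $(\varrho^\sigma,\varrho^{2\sigma+d})$. Since $\cT(\nu'')>0$, we have $\cI(\nu'')>0$, and we choose $\varrho$ so that the new $\cI$ is $(2\sigma/d)^2\kappa$. The new $\cT$ equals
\[
\varrho^\sigma\mathcal D(\nu'')+\frac{\sigma}{d}\kappa\varrho^{-\sigma-d}
\ge(1-\eta)\frac{\kappa}{d}\{(\sigma+d)\varrho^\sigma+\sigma\varrho^{-\sigma-d}\}
\ge(1-\eta)\frac{2\sigma+d}{d}\kappa,
\]
again by the arithmetic--geometric mean inequality.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:lan}]
Fix a small $\eta>0$. We construct a family for which $z'^2\le(1+C\eta)z^2$ and for which the limit in (i) is $a''\vartheta$ with $a''\ge1-C\eta$. Multiplying $\vartheta$ by $a/a''$ then proves the lemma. We pass to subsequences freely.

\emph{Step 1: a smooth center.} We may assume that $h_n$ converges, that $\chi_n$ converges in $[0,\infty]$, and, by the Arzel\`a--Ascoli theorem, that the functions $(f,\pi,q)$ of $P_n$ converge uniformly. The constraints \ref{c:pos} and \ref{c:hol} are convex, and are strict at $f=1$, $\pi=1/2$, $q=(1/2,1/4,1/4)$. Move the limit slightly toward that point. Then compose it with a slight contraction of the cube, mollify, and add a constant to $f$ to restore its integral. The resulting functions are smooth, satisfy all constraints strictly, and are as close to the limit as we wish.

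Let $P$ have these functions, and the same conditional law as $P_n$ given $W$, $A$ and the $\ind{A=a_k}F_k$. By \ref{c:pos} and continuity, we can arrange that $P\in\U_n(P_n,\varepsilon/2)$ and $H_n(P)\ge(1-\eta)H_n(P_n)$. All quantities below refer to $P$.

For $y:[0,1]^d\to\R^3$, put
\[
U[y](o)=h\,(\pi_ky_k)_k^\top\,\Xi^{-1}r(o),\qquad \varpi(o)=h\{1+|r(o)|\}.
\]
Multiplying the conditional law given $(W,A)$ by $1+U[y]$ changes $q$ to $q+y$. We have $|U[y]|\lesssim|y|\varpi$, $h\le\varpi\lesssim1$ and $\E[\varpi^2\mid w]\lesssim h$. Write $D=D_W+U[\dot q]$, where $D_W=\sum_k\lambda_k(q_k-\psi_k)$. The function $\dot q$ is smooth, and it and its derivatives are $O(1/h)$.

If $\chi_n\to0$, let $u=z\{h/(nV)\}^{1/2}$, and take the single law with density $(1+\vartheta uD_W)(1+\vartheta uU[\dot q])$ relative to $P$. As $u/h\to0$, this law lies in the neighborhood. Taylor expansion gives (ii) with $z'=z$, and shows that $\theta$ moves by $\vartheta uV/h\sim\vartheta H_n(P)$ to first order. This settles that case.

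Assume from now on that $\chi_n\gtrsim1$, so that $\sigma\le d/2$. Let $\ell$ solve \eqref{eq:foc}, and put $s=s_n(\ell)$ and $u=z/(ns)$. Then
\begin{equation}\label{eq:scales}
n\ell^d\lesssim1,\qquad n^2h\ell^{d+2\sigma}\asymp1,\qquad u/h\lesssim s\asymp\ell^\sigma\asymp H_n(P),\qquad nu^2/h\lesssim1.
\end{equation}

\emph{Step 2: the family.} At each $w$, apply Lemma~\ref{lem:prior} to the limit of $(c(w),\Omega(w))$. The same prior satisfies the conclusions of that lemma at nearby points, up to factors $1\pm\eta$. By compactness, there are finitely many disjoint closed cubes, of total volume at least $1-\eta$, each with one tileable prior that serves for all its points. Fill each such cube with a grid of blocks of side $R\ell$, where $R$ is the side of its prior.

On each block, independently, draw $(x,y)$ from the prior. Independently of it, draw two fair signs $\epsilon_1,\epsilon_2$ with $\E\epsilon_1\epsilon_2=\vartheta$. With $w_0$ the corner of the block, set
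\[
\pi^\sharp(w)=\epsilon_1L_0\ell^\alpha x\Big(\frac{w-w_0}{\ell}\Big),\qquad
q_k^\sharp(w)=-\epsilon_2\varsigma_k\operatorname{sgn}(\lambda_k)L_k\ell^\beta y_k\Big(\frac{w-w_0}{\ell}\Big).
\]
Divide the remaining space into $O(\ell^{-d})$ sets of volume $O(\ell^d)$. We call these blocks too, and set $\pi^\sharp=q^\sharp=0$ on them. Write $\E_\vartheta$ for expectation over the draws, and let
\[
m_k=-\varsigma_k\E_1[\pi^\sharp q_k^\sharp]/\pi_k,\qquad U_\pi=\pi^\sharp\,\frac{A-\pi}{\pi(1-\pi)}.
\]
Define $\Lambda_{n,\vartheta}$ as the law of $P'$, where
\begin{equation}\label{eq:lr}
\frac{dP'}{dP}=(1+\vartheta uD_W)(1+U_\pi)\big(1+U[q^\sharp]+\vartheta U[m]+\vartheta uU[\dot q]\big).
\end{equation}
Thus $P'$ has the functions $f(1+\vartheta uD_W)$, $\pi+\pi^\sharp$ and $q+q^\sharp+\vartheta m+\vartheta u\dot q$. On $\{A=a_k\}$ we have $U_\pi=\varsigma_k\pi^\sharp/\pi_k$. Since $\Xi$ is block diagonal across arms, it follows that
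\begin{equation}\label{eq:cancel}
\E_1\{U_\pi(o)U[q^\sharp](o)\}=-U[m](o).
\end{equation}

We check that $P'\in\U_n(P_n,\varepsilon)$ for large $n$. The ratio \eqref{eq:lr} tends to one uniformly, and the perturbations of $f,\pi,q$ tend to zero uniformly. The terms containing $u$ have vanishing seminorms, and $[m_k]_\beta=O(\ell^\alpha)$ because the priors are smooth. By tileability and the gaps between the cubes, $[\pi^\sharp]_\alpha$ is eventually bounded by a constant less than $L_0$, and so is $[\pi]_\alpha$. Over distances below $\ell^{1/2}$, the smooth function $\pi$ contributes $o(1)$ to the H\"older quotient. Over larger distances, $\pi^\sharp$ contributes $o(1)$. Hence $[\pi+\pi^\sharp]_\alpha\le L_0$. The argument for $q_k$ is the same.

\emph{Step 3: the parameter.} The term $\int f(1+\vartheta uD_W)q_k^\sharp$ has mean zero and standard deviation $O(\ell^{\beta+d/2})$. This is $o(\ell^\sigma)$ because $\alpha<d/2$. Therefore $\theta(P')-\theta(P)=\vartheta H'+o_P(\ell^\sigma)$, where $H'=O(\ell^\sigma)$ is given by
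\[
H'=\frac{uV}{h}+\sum_k\lambda_k\int fm_k\ge(1-C\eta)\Big\{\frac{zV}{nhs}+\Big(1+\frac{2\sigma}{d}\Big)\K\ell^\sigma\Big\}.
\]
The inequality holds for large $n$, since the sum over $k$ is $\ell^\sigma$ times a Riemann sum of the values of $\cT$, up to $o(\ell^\sigma)$. By \eqref{eq:foc}, the expression in braces is $\K\ell^\sigma+zs=H_n(P)$. This proves (i).

\emph{Step 4: the likelihood.} Under $\mathbb Q_\vartheta$ the blocks are independent. Let a block $I$ contain $O_1,\dots,O_N$. Its likelihood relative to Poisson sampling from $P$ is
\[
\exp\Big(-n_2\vartheta u\int_ID\,dP\Big)M_\vartheta,\qquad M_\vartheta=\E_\vartheta\prod_{i=1}^N\frac{dP'}{dP}(O_i).
\]
Let $1+\xi_I(\vartheta)$ be the ratio of this likelihood to its value at $\vartheta=0$. Define
\begin{gather*}
\Upsilon(o,o')=\E_1\{U_\pi(o)U[q^\sharp](o')\},\\
Z_I=u\Big\{\sum_iD(O_i)-n_2\int_ID\,dP\Big\}+\sum_{i\ne j}\Upsilon(O_i,O_j),\\
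E_I=C^N\Big[un\ell^d+\Big(\frac uh+\ell^\sigma\ind{N\ge2}\Big)\sum_i\varpi(O_i)\Big],
\end{gather*}
where $C$ is a large constant. Clearly $|Z_I|\lesssim E_I$. We claim that, uniformly,
\begin{equation}\label{eq:xi}
|\xi_I(\vartheta)-\vartheta Z_I|\le o(1)E_I.
\end{equation}
For $N=0$ this is immediate. For $N=1$, \eqref{eq:cancel} gives $M_\vartheta=(1+\vartheta uD_W)(1+\vartheta uU[\dot q])$, and the claim follows.

For $N\ge2$, expand the product using \eqref{eq:lr} into at most $16^N$ monomials. The factors obey
\[
|U_\pi|\lesssim\ell^\alpha,\qquad |U[q^\sharp]|\lesssim\ell^\beta\varpi,\qquad |uD_W|+|U[m]|+|uU[\dot q]|\lesssim\ell^\sigma\varpi.
\]
The moment $\E\epsilon_1^j\epsilon_2^k$ depends on $\vartheta$ only when $j$ and $k$ are both odd. So a monomial contributes to $M_\vartheta-M_0$ only if it contains one of the last three factors, or contains both a $U_\pi$ and a $U[q^\sharp]$. By \eqref{eq:cancel}, those that contain nothing further add up to $\vartheta\{u\sum_iD(O_i)+\sum_{i\ne j}\Upsilon(O_i,O_j)\}$. Each of the others is at most $o(\ell^\sigma)\sum_i\varpi(O_i)$. Finally, $M_0=\{1+o(1)\}^N$ and the exponent above is $O(un\ell^d)$. This proves \eqref{eq:xi}.

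Under $P$, the count $N$ is Poisson with mean $O(n\ell^d)=O(1)$. Hence \eqref{eq:scales} gives, for any fixed $C'$,
\[
\sum_I\E_P[C'^NE_I^2]\lesssim\frac{nu^2}{h}+n^2h\ell^{d+2\sigma}\lesssim1,\qquad \sum_I\E_P[C'^NE_I^3]\lesssim\ell^\sigma.
\]
Also $|M_0-1|\le o(1)2^N$. It follows that the centered independent variables $\xi_I(\vartheta)$ satisfy, under $\mathbb Q_0$,
\begin{gather*}
\sum_I\E\,\xi_I(1)^2=\sum_I\E_PZ_I^2+o(1),\\
\sum_I\E|\xi_I(\vartheta)|^3\to0,\qquad \sum_I\E\{\xi_I(\vartheta)-\vartheta\xi_I(1)\}^2\to0.
\end{gather*}
Lyapunov's theorem and the expansion of $\log(1+\xi)$ now give (ii), with $Z_n=\sum_I\xi_I(1)$ and $z'^2=\lim\sum_I\E_PZ_I^2$.

It remains to bound this limit. The kernel $\Upsilon$ is degenerate, and is orthogonal to its transpose. The definitions of $c$ and $\Omega$ show that $\iint\Upsilon^2\,dP\,dP$ is $h\ell^{2\sigma+d}\{1+o(1)\}$ times a Riemann sum of the values of $\cI$. Thus, for large $n$,
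\[
\sum_I\E_PZ_I^2=\frac{n_2u^2V}{h}+n_2^2\iint\Upsilon^2\,dP\,dP
\le(1+C\eta)\Big\{\frac{z^2V}{nhs^2}+\Big(\frac{2\sigma}{d}\Big)^2n^2h\ell^{2\sigma+d}\K\Big\}.
\]
By \eqref{eq:foc}, the expression in braces equals $z^2$.
\end{proof}

\section{Proofs for the Estimator}\label{app:est}
Fix $\eta$; constants may now depend on it. We argue along an arbitrary sequence $P\in\M_n$, which gives uniformity. The fold sizes total at most $n$ with probability tending to one, so we may treat the folds as independent Poisson samples.

Give the histograms bins of side about $n^{-\iota}$, for a small $\iota>0$. By Bernstein's inequality and the bandwidth condition, their uniform errors are at most $n^{-\iota'}$, for some $\iota'>0$, with probability tending to one. We condition throughout on a first fold with this property. The estimates of $c,\Omega,V,\K$ are then uniformly consistent.

Write $s=s_n(\ell)$. At $t=(\log n/n)^{1/d}$ we have $s_n(t)^2\sim V/(nh)$. So the restriction on $t$ costs a factor $1+o(1)$, and $\hat B+z\hat s\sim H_n(P)$. The estimated version of \eqref{eq:foc} holds at $\ell$ with ``$\le$'', and with equality unless $\ell$ is the endpoint. If $\ell^{-d}\ge n$, equality gives $\ell^{-d-2\sigma}\asymp n^2h$. Consequently
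\begin{equation}\label{eq:ell}
\ell^\sigma\lesssim s,\qquad n/\log n\le\ell^{-d}\lesssim n^{1+\Delta},
\end{equation}
and $s$ is bounded by a negative power of $n$.

Put $\zeta^2=\tau^{-d}/n_0\asymp n^{-\epsilon_0}\log n$. By \eqref{eq:ell}, $\tau/\ell\to\infty$ and $\tau/\ell\lesssim n^{(\Delta+\epsilon_0)/d}$. By \ref{c:exp} we can choose $\epsilon_0>0$ so small that
\begin{equation}\label{eq:master}
\tau^\gamma(\tau/\ell)^{\sigma-\bar\gamma}\to0,\qquad \tau^{\gamma\wedge\beta}\lesssim\zeta.
\end{equation}
Choose $M$ with $n^{-\iota'M}\lesssim\tau^{\alpha\vee\beta}$.

We use three lemmas, proved after the theorem and its corollaries. Let $\norm{u}_{t,\tau}$ be the largest, over cells, of the H\"older norm of order $t$ of $u$ after the cell is rescaled to the unit cube. Write $\bar u=\E\hat u$.

\begin{lemma}\label{lem:nuis}
For $(u,t)\in\{(\rho,\alpha),(q_k,\beta),(\omega,\gamma)\}$, the function $\bar u$ is a polynomial on each cell and $\norm{u-\bar u}_{t,\tau}\lesssim\tau^t$. On each cell $Q$, $\E\sup_Q|\hat u-u|^2$ is $O(\zeta^2)$ for $u\in\{\rho,\omega\}$ and $O(\zeta^2/h)$ for $u=q_k$.
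\end{lemma}

For each $k$, let $X_1=g(\rho-\bar\rho)$ and $X_2=g(q_k-\bar q_k)$, and define
\begin{gather*}
B^{(k)}=-\int\frac{X_1X_2}{g}+\ip{\bar\omega X_1}{K_kX_2}+\ip{\bar\omega(1-\bar\omega\Pi g)X_1}{\Pi X_2},\\
J_k(o,o')=\Big\{1-\frac{\ind{a=a_k}}{\pi_k(w)}\Big\}\frac{K_k(w,w')}{f(w)\pi_k(w)}\,r_k(o').
\end{gather*}

\begin{lemma}\label{lem:exp}
With sums over the main fold,
\[
\hat\psi_k-\psi_k=B^{(k)}+\frac1{n_1}\sum_iD_k(O_i)+\frac1{n_1^2}\sum_{i\ne j}J_k(O_i,O_j)+o_P(s).
\]
\end{lemma}

\begin{lemma}\label{lem:bias}
We have $B^{(k)}=O(\ell^\sigma)$ and $|\sum_k\lambda_kB^{(k)}|\le\{1+\eta+o(1)\}\K\ell^\sigma$.
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
The kernel $J_k$ is degenerate, with second moment $O(\ell^{-d}/h)$. So the lemmas give $\hat\psi_k-\psi_k=O_P(s)$. With $J=\sum_k\lambda_kJ_k$, the delta method yields
\[
\hat\theta-\theta=\sum_k\lambda_kB^{(k)}+\frac1{n_1}\sum_iD(O_i)+\frac1{n_1^2}\sum_{i\ne j}J(O_i,O_j)+o_P(s).
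\]
The two random sums are uncorrelated, and the first has variance $V/(n_1h)$. The kernel $J$ is orthogonal to its transpose because $\E[r\mid W,A]=0$. Let a block $I$ have center $w_I$, side $\ell_I$ and selected pair $(T_I,\varrho_I)$, so that $\ell_I\sim\varrho_I\ell$. The second sum has variance
\[
\frac{1+o(1)}{n^2h}\sum_I|I|\,\ell_I^{-d}\,v_{\Omega(w_I)}(T_I).
\]
By \eqref{eq:list}, this is within a factor $1\pm\{\eta+o(1)\}$ of $\K/(n^2h\ell^d)$.

Both sums split into independent contributions from the blocks. Suppose first that the listed kernels are bounded. Block counts are Poisson with mean $O(n\ell^d)=O(\log n)$, and $\E[|r|^4\mid w]\lesssim h^{-3}$. The quadratic contribution vanishes unless the block has two points. Hence the fourth moments of the centered contributions add up to at most a constant times
\[
(\log n)^6\Big\{\frac1{(nh)^3}+\frac{1}{(n^2h\ell^d)^3}\Big\}\lesssim(\log n)^6s^6=o(s^4).
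\]
Lyapunov's theorem gives asymptotic normality. For general kernels, replace them in $J$ by bounded kernels within $L^2$ distance $\epsilon$. This changes the second sum by a variable of variance $O(\epsilon^2s^2)$, and letting $\epsilon\to0$ gives normality again.

Let $B_n$ be $\sum_k\lambda_kB^{(k)}$ clipped to $[-\hat B,\hat B]$. By Lemma~\ref{lem:bias} and \eqref{eq:ell}, clipping changes it by at most $\{C\eta+o(1)\}s$, with $C$ free of $\eta$. The conditional law of $(\hat\theta-\theta-B_n)/\hat s$ is therefore within Kolmogorov distance $C\eta+o(1)$ of $N(0,1)$.

If $\chi_n\to0$, then $\hat B+z\hat s\sim z\{V/(nh)\}^{1/2}$. This forces $\ell^\sigma=o(s)$ and $n\ell^d\to\infty$, so the bias and the quadratic sum are negligible. The main fold contains all but $o_P(n)$ observations, which gives the stated expansion.

All these conclusions hold uniformly in $P$ for each fixed $\eta$. A diagonal choice of $\eta_n\to0$ completes the proof.
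\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:exact}]
Fix $a>1$ and sets $\U\subset\M_n$. By Theorem~\ref{thm:upper}, each tail probability of $\hat\theta$ at distance $a\sup_\U H_n$ is at most $\Pr\{N(0,1)>az\}+o(1)$, which is eventually less than $p$. Hence $H_n^*(\U)\le\{1+o(1)\}\sup_\U H_n$. By uniform continuity of $V$ and $\K$, the ratio $H_n(P)/H_n(P_n)$ tends to one on $\U_n(P_n,\varepsilon)$ as $\varepsilon\to0$, uniformly in $n$. Theorem~\ref{thm:lower} gives the matching lower bounds; for $\M_n$, take $P_n$ nearly maximizing $H_n$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:mse}]
By \eqref{eq:foc}, $\hat B/H_n\to d/(d+2\sigma)$ and $z\hat s/H_n\to2\sigma/(d+2\sigma)$. Thus $(\hat B^2+\hat s^2)/H_n^2\to d/(d+2\sigma)$, and conditional normality gives the upper bound.

For the lower bound, apply Lemma~\ref{lem:lan}. By the asymptotic minimax theorem \citep{LC86}, the limit inferior is at least the minimax risk for estimating $a\vartheta$, $|\vartheta|\le1$, from one $N(\vartheta z',1)$ variable. Estimates may be clipped to $[-a,a]$, so the truncation of the loss is inactive. For a bounded normal mean under squared error, the minimax linear risk is at most $5/4$ times the minimax risk \citep{DLM90}. The linear risk here is $a^2/(1+z'^2)\ge a^2d/(d+2\sigma)$. Let $a\uparrow1$.
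\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:nuis}]
By independence and a geometric sum,
\[
\bar u=\phi^\top\{\Id-(\Id-G/\tilde g)^{M+1}\}G^{-1}\mu.
\]
Taking $\iota'$ small enough, H\"older continuity of $g$ gives $\norm{\Id-G/\tilde g}\lesssim n^{-\iota'}$. The map $u\mapsto\phi^\top G^{-1}\mu$ reproduces polynomials and is bounded in the supremum norm. So $\bar u$ differs from the Taylor polynomial of $u$ on the cell by a polynomial of size $O(\tau^t)$. Equivalence of norms on polynomials gives the first claim.

Next, $\E\norm{\hat G_l-G}^2\lesssim\zeta^2$. Likewise $\E|\hat\mu-\mu|^2$ is $O(\zeta^2)$, or $O(\zeta^2/h)$ when $u=q_k$. Replace the independent factors in \eqref{eq:nuis} by their means one at a time. This bounds $\E\sup_Q|\hat u-\bar u|^2$ by the same orders, and \eqref{eq:master} absorbs $\bar u-u$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:exp}]
Let $N_*=1+\tau'^{-d}/n_0$. Then $\E\hat g(w)^2\lesssim N_*$, and so $\E\hat\upsilon(w)^2\lesssim N_*$. Since $\tau'^2\asymp\tau\ell$,
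\begin{equation}\label{eq:small}
\frac{\zeta^2N_*}{n_0h}\lesssim\zeta^2(\log n)^2s^2=o(s^2),\qquad N_*\tau'^{-d}\lesssim\tau'^{-d}+\zeta^2\ell^{-d}=o(\ell^{-d}).
\end{equation}
The operators $K_k$ and $\Pi$ act cell by cell and have bounded norms on $L^2$. Their squared Hilbert--Schmidt norms are $O(\ell^{-d})$ and $O(\tau'^{-d})$. Below we use these facts with Lemma~\ref{lem:nuis} and the independence of $\hat\rho,\hat q_k,\hat\omega,\hat\omega',\hat g$.

Put $\hat X_1=g(\rho-\hat\rho)$ and $\hat X_2=g(q_k-\hat q_k)$. Given the auxiliary folds, the population version of $\hat\psi_k-\psi_k$ is
\[
-\int\hat X_1\hat X_2/g+\ip{\hat\omega\hat X_1}{K_k\hat X_2}+\ip{\hat\upsilon\hat X_1}{\Pi\hat X_2}.
\]
Its mean is $B^{(k)}$. It is a sum of independent terms over the cells, each with second moment $O(\tau^{2d}\zeta^4N_*/h)$. Its variance is therefore $O\{\zeta^2N_*/(n_0h)\}=o(s^2)$.

We turn to the fluctuations in the main fold. The function $\hat q_k+\hat\rho\hat r$ differs from $D_k+\psi_k$ by $(\hat\rho-\rho)r_k+\hat e(\hat q_k-q_k)$, whose second moment is $O(\zeta^2/h)$. As $N/n_1\to1$ in probability, the centered first sum in $\hat\psi_k$ equals $n_1^{-1}\sum_iD_k(O_i)+o_P(s)$.

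Let $R$ be the kernel of the second sum minus $J_k$, and let $R_1,R_2$ be its integrals against $P$ in one argument. For a Poisson sample, with norms taken under $P$,
\[
\Var\Big\{n_1^{-2}\sum_{i\ne j}R(O_i,O_j)\Big\}\le\frac{\norm{R_1+R_2}^2}{n_1}+\frac{2\norm{R}^2}{n_1^2}.
\]
As $J_k$ is degenerate, each of $R_1,R_2$ contains a factor $\h X_1$ or $\hat X_2$. This gives $\E\norm{R_1+R_2}^2\lesssim\zeta^2N_*/h$. Replacing $\hat e,\hat\omega,\hat r$ by their true values one at a time in the $K_k$ term, and bounding the $\Pi$ term directly, gives
\[
\E\norm{R}^2\lesssim(\zeta^2\ell^{-d}+N_*\tau'^{-d})/h.
\]
By \eqref{eq:small}, the expected conditional variance is $o(s^2)$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:bias}]
Put $X_3=1-\bar\omega g$ and $\Pi^\perp=\Id-\Pi$. From $1/g=\bar\omega+\bar\omega X_3+X_3^2/g$ we obtain
\begin{align*}
B^{(k)}={}&-\ip{\bar\omega X_1}{(\Id-K_k)X_2}-\int X_1X_2X_3^2/g-\ip{\Pi^\perp(\bar\omega X_3X_1)}{\Pi^\perp X_2}\\
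&+\ip{\Pi^\perp(\bar\omega^2X_1X_2)}{\Pi^\perp g}-\ip{\bar\omega^2X_1\Pi^\perp g}{\Pi^\perp X_2}.
\end{align*}
Lemma~\ref{lem:nuis} and the product rule give
\[
\norm{X_1}_{\gamma,\tau}\lesssim\tau^\alpha,\qquad \norm{X_2}_{\gamma\wedge\beta,\tau}\lesssim\tau^\beta,\qquad \norm{X_3}_{\gamma,\tau}\lesssim\tau^\gamma,\qquad \norm{\bar\omega}_{\gamma,\tau}\lesssim1.
\]
Also $\norm{\Pi^\perp u}_\infty\lesssim(\tau'/\tau)^t\norm{u}_{t,\tau}$ for $t\le\gamma$, and $\norm{\Pi^\perp g}_\infty\lesssim\tau'^\gamma$. Each of the last three terms is thus $O\{\tau^{\sigma+\gamma}(\ell/\tau)^{\bar\gamma}\}$, and the second is $O(\tau^{\sigma+2\gamma})$. All four are $o(\ell^\sigma)$ by \eqref{eq:master}, since $\bar\gamma\le\sigma/2$.

For the first term, fix a block $I$. We claim that, uniformly on $I$ and over blocks,
\begin{equation}\label{eq:local}
\bar\omega X_1=-\frac{\varsigma_k}{\pi_k(w_I)^2}\,\pi+p_1+o(\ell^\alpha),\qquad X_2=g(w_I)q_k+p_2+o(\ell^\beta),
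\end{equation}
for polynomials $p_1$ and $p_2$ of degrees below $\alpha$ and $\beta$.

To prove the first identity, call a polynomial in $w-w_I$ \emph{bounded} if its degree and coefficients are $O(1)$. Because $\alpha$ is not an integer, dropping its terms of degree above $\alpha$ changes it by $o(\ell^\alpha)$ on $I$. Let $\pi^\circ=O(\ell^\alpha)$ be the Taylor remainder of $\pi$ at $w_I$. Expanding the reciprocal, $\rho$ equals a bounded polynomial minus $\varsigma_k\pi^\circ/\pi_k(w_I)^2$, up to $o(\ell^\alpha)$.

By Lemma~\ref{lem:nuis}, the coefficients of $\bar\rho$ of order $j<\alpha$ are $O(1)$, and those of order $j>\alpha$ are $O(\tau^{\alpha-j})$. The latter terms are $O\{\ell^\alpha(\ell/\tau)^{j-\alpha}\}=o(\ell^\alpha)$ on $I$. So $\rho-\bar\rho$ has the same form as $\rho$.

Finally, $\bar\omega g$ is within $O(\ell^\gamma)$ of a bounded polynomial that equals $1+o(1)$ on $I$. Substituting this polynomial in $\bar\omega X_1=\bar\omega g(\rho-\bar\rho)$ costs $O(\ell^\gamma\tau^\alpha)$. This is $o(\ell^\alpha)$ by \eqref{eq:master}, since $\alpha-\gamma\le\sigma-\bar\gamma$. Multiplying out proves the first identity. The second follows in the same way with $g$, $q_k$ and $\beta$ in place of $\bar\omega g$, $\rho$ and $\alpha$.

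By Lemma~\ref{lem:kappa}, the form $\ip{x}{(\Id-K_k)y}_I$ is unchanged by adding a polynomial of degree below $\alpha$ to $x$, or one of degree below $\beta$ to $y$. It is bounded by a constant times $|I|\norm{x}_\infty\norm{y}_\infty$. Hence \eqref{eq:local} gives
\[
B^{(k)}=\sum_I\varsigma_k\frac{f(w_I)}{\pi_k(w_I)}\ip{\pi}{(\Id-K_k)q_k}_I+o(\ell^\sigma)=O(\ell^\sigma).
\]
Rescale each block to the unit cube, and use \ref{c:hol}, the definition of $b_c$, and \eqref{eq:list}. This yields
\[
\Big|\sum_k\lambda_kB^{(k)}\Big|\le\sum_I|I|\,\ell_I^\sigma\,b_{c(w_I)}(T_I)+o(\ell^\sigma)\le\{1+\eta+o(1)\}\K\ell^\sigma.\qedhere
\]
\end{proof}

\end{document}
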